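\documentclass[onecolumn,draftcls]{IEEEtran}

\usepackage[T1]{fontenc}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\theoremstyle{plain}
\newtheorem{thm}{Theorem}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{cor}[thm]{Corollary}
\theoremstyle{definition}
\newtheorem{defn}[thm]{Definition}
\theoremstyle{remark}
\newtheorem{rem}[thm]{Remark}

\newcommand{\FF}{\mathbb{F}}
\newcommand{\DD}{\mathcal{D}}

\title{On the distances for which binary systematic codes satisfy the Griesmer bound}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Guerrini, Meneghetti and Sala proved that the Griesmer bound holds for all binary systematic codes with minimum distance $2^r-2^s$ or $2^r-2^s-1$, where $r>s\ge1$. We give a short proof, valid for every binary code with $2^k$ words and such a distance, systematic or not. It consists of Plotkin's count on a shortened code, one geometric series and, for odd distances, a parity bit. The same argument applies to certain distances over larger fields. We also prove the converse in the binary case: for every other distance, there is a dimension in which some systematic code is shorter than the Griesmer bound.
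\end{abstract}

\section{Introduction}

An $(n,M,d)_q$ \emph{code} is a set of $M$ words of $(\FF_q)^n$, any two of which differ in at least $d$ coordinates. We deal with codes of size $M=q^k$, and we call $k$ the \emph{dimension}. A code is \emph{linear} if it is a vector subspace. Every linear code belongs to the following larger class.

\begin{defn}
An $(n,q^k,d)_q$ code is \emph{systematic} if there are $k$ coordinates, also called systematic, whose values determine the codeword.
\end{defn}

Following \cite{GMS}, we write $N_q(q^k,d)$, $S_q(k,d)$ and $L_q(k,d)$ for the least length of an arbitrary, a systematic and a linear $(n,q^k,d)_q$ code. Thus
\[
N_q(q^k,d)\le S_q(k,d)\le L_q(k,d).
\]
A shortest code in each class has minimum distance exactly $d$, since otherwise it could be punctured. Hence reading $d$ as a lower bound on the distance does not change these numbers.

For linear codes, Griesmer \cite{Gri} in the binary case, and Solomon and Stiffler \cite{SS} in general, proved that
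\begin{equation}\label{eq:griesmer}
L_q(k,d)\ge g_q(k,d):=\sum_{i=0}^{k-1}\left\lceil\frac{d}{q^i}\right\rceil .
\end{equation}
Bellini \cite{Bel} studied this inequality for systematic codes of small distance. Our subject is the main theorem of Guerrini, Meneghetti and Sala \cite[Theorem~20 and Corollary~21]{GMS}, which first appeared in their joint work with Bellini \cite{BGMS}. To state it, let
\[
\DD=\{\,2^r-2^s,\ 2^r-2^s-1 \mid r>s\ge1\,\}.
\]
This set contains all positive integers of the form $2^r$ or $2^r-1$, so it comprises the four families of distances listed in \cite{GMS}.

\begin{thm}[Guerrini, Meneghetti, Sala]\label{thm:GMS}
If $d\in\DD$, then $S_2(k,d)\ge g_2(k,d)$ for every $k$.
\end{thm}

The proof in \cite{GMS}, like the one in \cite{BGMS}, first bounds the dimension of a minimal counterexample and settles the distances $2^r$. It then establishes four lemmas on the function $g_2$ and uses them to compare the slopes of two lines. This shows that repeating a counterexample many times, and then lowering its distance, would give a counterexample whose distance is a power of $2$. We know of no other earlier proof of the whole statement.

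We apply the Plotkin bound directly at the distance $d$. This makes the separate case of powers of $2$, the four lemmas and the repetition unnecessary, and it removes the hypothesis that the code is systematic.

The tools are classical: both the count and the shortening step go back to Plotkin \cite{Plo}. The closest work is that of Alderson \cite{Ald}, who combines them to obtain the Griesmer bound for arbitrary codes under several conditions, including $d\le q^2$ and, for binary codes, $d\le8$. The Plotkin bound is written as a Griesmer sum with the ceiling moved outside in \cite[Proposition~5]{BGMS}. Ball, Lavrauw and Popatia \cite[Theorem~9]{BLP} prove a bound of similar shape for additive codes. From \cite{GMS} we keep two ideas: shortening away the terms of \eqref{eq:griesmer} that equal $1$, and treating odd distances with a parity bit. What we add is the observation that, for $d=2^r-2^s$, the rounding errors in the other terms total less than $1$.

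Section~\ref{sec:plotkin} contains the counting lemma, and Section~\ref{sec:binary} deduces Theorem~\ref{thm:GMS} from it. These two parts use no outside result. The rest of the paper gives complements. In Section~\ref{sec:qary} we run the same argument over $\FF_q$, and in Section~\ref{sec:counter} we show that no distance can be added to $\DD$.

Throughout, $k$ and $d$ are positive integers and $q$ is a prime power.

\section{The Plotkin bound for a shortened code}\label{sec:plotkin}

The following lemma is standard (compare \cite[Lemma~2.1 and Theorem~2.3]{Ald}). We include its proof to keep the argument self-contained.

\begin{lem}\label{lem:count}
If an $(n,q^k,d)_q$ code exists and $1\le j\le k$, then
\[
n\ge k-j+\sum_{i=0}^{j-1}\frac{d}{q^i}.
\]
\end{lem}

\begin{proof}
Clearly $n\ge k$. By the pigeonhole principle, some $M=q^j$ codewords agree in the first $k-j$ coordinates. The sum of the distances over all ordered pairs of these words is at least $M(M-1)d$. The first $k-j$ coordinates contribute nothing to this sum. Any other coordinate, in which each symbol $x$ occurs $m_x$ times, contributes $M^2-\sum_x m_x^2\le(1-1/q)M^2$, by the Cauchy--Schwarz inequality. Hence
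\[
n-(k-j)\ge d\,\frac{1-1/M}{1-1/q}=\sum_{i=0}^{j-1}\frac{d}{q^i}.\qedhere
\]
\end{proof}

\section{Distances for which the Griesmer bound holds without linearity}

\subsection{The case $q=2$, $d\in\DD$}\label{sec:binary}

\begin{thm}\label{thm:main}
Let $d=2^r-2^s$ with $r>s\ge1$. Then $N_2(2^k,d)\ge g_2(k,d)$ for every $k$.
\end{thm}

\begin{proof}
Consider an $(n,2^k,d)_2$ code and put $j=\min(k,r)$. Since $d<2^r$, the last $k-j$ terms of $g_2(k,d)$ are equal to $1$. For $i<j$, rounding up
\[
\frac{d}{2^i}=2^{r-i}-2^{s-i}
\]
adds nothing if $i\le s$, and adds $2^{s-i}$ if $i>s$. These amounts form a finite part of the series $\frac12+\frac14+\cdots$, so their total is less than $1$. By Lemma~\ref{lem:count},
\[
g_2(k,d)<k-j+\sum_{i=0}^{j-1}\frac{d}{2^i}+1\le n+1 .
\]
As both ends are integers, $g_2(k,d)\le n$.
\end{proof}

\begin{cor}\label{cor:odd}
Let $d=2^r-2^s-1$ with $r>s\ge1$. Then $N_2(2^k,d)\ge g_2(k,d)$ for every $k$.
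\end{cor}

\begin{proof}
Append a parity bit to each word of an $(n,2^k,d)_2$ code. All distances become even, hence at least $d+1$. Theorem~\ref{thm:main} gives
\[
n+1\ge g_2(k,d+1)\ge g_2(k,d)+1,
\]
because replacing $d$ by $d+1$ raises the first term of the sum by $1$ and lowers no other term.
\end{proof}

Since $S_2(k,d)\ge N_2(2^k,d)$, the proof of Theorem~\ref{thm:GMS} is complete.

\subsection{The case of an arbitrary field}\label{sec:qary}

Over $\FF_q$ the geometric series has sum $1/(q-1)$, so there is room to subtract $q-1$ powers of $q$ instead of one.

\begin{prop}\label{prop:qary}
Let $d=aq^t-e>0$, where $t\ge0$ and $1\le a\le q$ are integers and $e$ is a sum of at most $q-1$ terms from $\{1,q,q^2,\ldots\}$, with repetitions and $e=0$ allowed. Then $N_q(q^k,d)\ge g_q(k,d)$ for every $k$.
\end{prop}

\begin{proof}
Put $j=\min(k,t+1)$. Since $d\le q^{t+1}$, the last $k-j$ terms of $g_q(k,d)$ are equal to $1$. For $i<j$, rounding up $d/q^i$ adds the fractional part $\{e/q^i\}$. Fractional parts are subadditive, and each summand $q^s$ of $e$ satisfies
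\[
\sum_{i=0}^{j-1}\left\{\frac{q^s}{q^i}\right\}<\frac1q+\frac1{q^2}+\cdots=\frac1{q-1}.
\]
The total added is therefore less than $1$, and we conclude by Lemma~\ref{lem:count} as before.
\end{proof}

The choice $e=0$ gives \cite[Proposition~14]{GMS}. The choice $t=1$, $0\le e<q$ gives Alderson's range $d\le q^2$ \cite[Corollary~5.3]{Ald}, which contains the range $d\le2q$ of \cite[Theorem~9]{GMS}.

\section{Counterexamples for all other binary distances}\label{sec:counter}

In \cite[Section~VII]{GMS}, systematic codes shorter than the Griesmer bound are obtained by juxtaposing a simplex code and a Levenshtein code \cite{Lev}, assuming that a Hadamard matrix of order $2^k+4$ exists. We use the same kinds of ingredients, but only Hadamard matrices that are known to exist. We need two classical facts \cite[Chapters~1 and~2]{MS}.
\begin{enumerate}
\item For every $k$, the simplex code is a linear $(2^k-1,2^k,2^{k-1})_2$ code.
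\item For $m=12,24,48,\ldots$ there is a Hadamard matrix of order $m$. Written over $\FF_2$, its rows are $m$ words of length $m$, any two at distance exactly $m/2$.
\end{enumerate}

The next lemma is an instance of Construction~X of Sloane, Reddy and Chen \cite{SRC}. The point for us is that it keeps a code systematic.

\begin{lem}\label{lem:step}
Suppose that there are a systematic $(n,2^k,d)_2$ code $C$ and a Hadamard matrix of order $m\ge\max(2^k,2d)$. Then there is a systematic $(n+m,2^{k+1},d+m/2)_2$ code.
\end{lem}

\begin{proof}
Assign distinct binary rows $h_c$ of the matrix to the words $c\in C$. Take all words $(c\mid h_c)$ and $(c\mid h_c+\mathbf 1)$, where $\mathbf 1$ is the all-one word. The two words with the same $c$ are at distance $m\ge d+m/2$. Words with different $c$ are at distance at least $d$ in the first block and exactly $m/2$ in the second. The $k$ systematic coordinates of $C$ determine $c$, and any one coordinate of the second block then determines the whole word.
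\end{proof}

\begin{lem}\label{lem:family}
Let $b\ge a\ge1$ and $d=3\cdot2^b-2^a$. Then there is a systematic $(2d-1,2^{b+2},d)_2$ code.
\end{lem}

\begin{proof}
We use induction on $b$. For $b=a$ we have $d=2^{a+1}$, and we take the simplex code of dimension $a+2$. To pass from $b$ to $b+1$, apply Lemma~\ref{lem:step} with $m=3\cdot2^{b+1}$, which exceeds both $2^{b+2}$ and $2d$. The new distance is $d'=d+m/2=3\cdot2^{b+1}-2^a$, and the new length is $2d-1+m=2d'-1$.
\end{proof}

\begin{thm}\label{thm:converse}
If $d\notin\DD$, then $S_2(k,d)<g_2(k,d)$ for some $k$.
\end{thm}

\begin{proof}
Suppose first that $d$ is even. Let $2^a$ be the largest power of $2$ dividing $d$, and write $d+2^a=2^bu$ with $u$ odd. Then $b>a\ge1$, and $u\ne1$ because $d\notin\DD$. Writing $u=3+2h$ with $h\ge0$, we have
\[
d=d_0+h\,2^{k-1},\qquad\text{where } d_0=3\cdot2^b-2^a \text{ and } k=b+2 .
\]
Since $1<d_0/2^{b+1}<2$, the last term of $g_2(k,d_0)$ is $2$. Therefore
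\[
g_2(k,d_0)=\sum_{i=0}^{b}\left(3\cdot2^{b-i}-\lfloor2^{a-i}\rfloor\right)+2
=3(2^{b+1}-1)-(2^{a+1}-1)+2=2d_0 .
\]
So Lemma~\ref{lem:family} provides a systematic $(g_2(k,d_0)-1,2^k,d_0)_2$ code. Match its words bijectively with those of the simplex code of dimension $k$, and append to each word $h$ copies of its partner. The code stays systematic, its distance is at least $d$, and its length grows by
\[
h(2^k-1)=g_2(k,d)-g_2(k,d_0).
\]
The resulting length is $g_2(k,d)-1$.

Suppose now that $d$ is odd. Then $d+1$ is even and is not in $\DD$, so for some $k$ there is a systematic $(g_2(k,d+1)-1,2^k,d+1)_2$ code. Deleting a non-systematic coordinate leaves a systematic code of distance at least $d$ and length $g_2(k,d+1)-2$. This length equals $g_2(k,d)-1$, because $\lceil(d+1)/2^i\rceil=\lceil d/2^i\rceil$ for odd $d$ and $i\ge1$.
\end{proof}

\begin{cor}\label{cor:linear}
We have $S_2(k,d)<g_2(k,d)\le L_2(k,d)$ in each of the following cases:
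\begin{enumerate}
\item $k\ge4$ and $d=3\cdot2^{k-2}-2$;
\item $k=4$ and $d=2^r+1$ or $d=2^r+2$, with $r\ge3$.
\end{enumerate}
\end{cor}

\begin{proof}
The second inequality is \eqref{eq:griesmer}. For the first, follow the proof of Theorem~\ref{thm:converse}, where $(a,b)=(1,k-2)$ in case 1) and $(a,b)=(1,2)$ in case 2).
\end{proof}

\begin{rem}
Case 1) removes the Hadamard hypothesis from \cite[Theorem~37]{GMS}, and case 2) proves \cite[Conjecture~1]{BGMS}. In particular, the bound fails for the distances $9$ and $10$, which were left open in \cite{GMS}. For $d=10$ the code is Lemma~\ref{lem:step} applied to the $(7,8,4)_2$ simplex code with $m=12$. It is a systematic $(19,16,10)_2$ code, whereas $g_2(4,10)=20$.
\end{rem}

\section{Conclusions}

For $d=2^r-2^s$, the Griesmer sum is the Plotkin bound of a shortened code, rounded up once. This proves Theorem~\ref{thm:GMS} with no assumption on the structure of the code. Together with Theorem~\ref{thm:converse}, it shows that the following conditions on a positive integer $d$ are equivalent:
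\begin{enumerate}
\item $N_2(2^k,d)\ge g_2(k,d)$ for every $k$;
\item $S_2(k,d)\ge g_2(k,d)$ for every $k$;
\item $d=2^r-2^s$ or $d=2^r-2^s-1$ for some $r>s\ge1$.
\end{enumerate}
For $q>2$, Proposition~\ref{prop:qary} gives only a sufficient condition, and we have not determined the exact set of distances.

\begin{thebibliography}{99}

\bibitem{Ald}
T.~Alderson, ``Length-maximal codes over arbitrary alphabets: structure, distance distributions, and nonexistence,'' arXiv:2604.03784, 2026.

\bibitem{BLP}
S.~Ball, M.~Lavrauw and T.~Popatia, ``Griesmer type bounds for additive codes over finite fields, integral and fractional MDS codes,'' \emph{Des. Codes Cryptogr.}, vol.~93, pp.~175--196, 2025; arXiv:2406.08916.

\bibitem{Bel}
E.~Bellini, ``On the Griesmer bound for systematic codes,'' arXiv:1310.4060, 2013.

\bibitem{BGMS}
E.~Bellini, E.~Guerrini, A.~Meneghetti and M.~Sala, ``On the Griesmer bound for nonlinear codes,'' arXiv:1502.07379, 2015.

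\bibitem{Gri}
J.~H.~Griesmer, ``A bound for error-correcting codes,'' \emph{IBM J. Res. Develop.}, vol.~4, no.~5, pp.~532--542, 1960.

\bibitem{GMS}
E.~Guerrini, A.~Meneghetti and M.~Sala, ``On optimal nonlinear systematic codes,'' \emph{IEEE Trans. Inform. Theory}, vol.~62, no.~6, pp.~3103--3112, 2016. Our references are to the version arXiv:1506.03227.

\bibitem{Lev}
V.~I.~Levenshtein, ``The application of Hadamard matrices to a problem in coding,'' \emph{Problems of Cybernetics}, no.~5, pp.~166--184, 1964.

\bibitem{MS}
F.~J.~MacWilliams and N.~J.~A.~Sloane, \emph{The Theory of Error-Correcting Codes}. Amsterdam: North-Holland, 1977.

\bibitem{Plo}
M.~Plotkin, ``Binary codes with specified minimum distance,'' \emph{IRE Trans. Inform. Theory}, vol.~6, no.~4, pp.~445--450, 1960.

\bibitem{SRC}
N.~J.~A.~Sloane, S.~M.~Reddy and C.-L.~Chen, ``New binary codes,'' \emph{IEEE Trans. Inform. Theory}, vol.~18, no.~4, pp.~503--510, 1972.

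\bibitem{SS}
G.~Solomon and J.~J.~Stiffler, ``Algebraically punctured cyclic codes,'' \emph{Information and Control}, vol.~8, no.~2, pp.~170--179, 1965.

\end{thebibliography}

\end{document}
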